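# Covariate Adjustment in Randomized Clinical Trials with Unobserved Strata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under covariate-adaptive randomization, the known ways to guarantee an efficiency gain from covariate adjustment use the variables on which patients were randomized. This article determines what can be done when the analyst knows neither these variables nor the randomization scheme. The answer depends on whether the order of enrollment is known. Without it, a regular estimator that never loses efficiency cannot gain any under unstratified permuted blocks, and no variance estimator is consistent across designs. With it, a regression on batches of consecutive patients gives guaranteed efficiency gain and asymptotically exact standard errors under permuted blocks, biased coins and minimization. Under stratified designs, this method matches the joint calibration estimator that observes the strata. For two arms with equal allocation, we then characterize all estimators that are unbiased in every label-symmetric trial, and show that they can beat every augmented inverse propensity weighted estimator. We derive the efficiency bound for this model, attain it adaptively, and identify when losing the strata costs nothing.

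**Keywords:** Augmentation; Batch means; Covariate-adaptive randomization; Efficiency bound; Hidden Markov model; Minimization

## 1 Introduction

Baseline covariates enter a clinical trial twice. At the design stage, *covariate-adaptive randomization* (CAR) balances stratification factors $Z$ across arms, usually by permuted blocks (Zelen, 1974) or minimization (Pocock and Simon, 1975). At the analysis stage, a working model in covariates $X$ is used to reduce variance. Regulatory guidance asks that adjustment rest on essentially the same assumptions as the unadjusted analysis, and that standard errors reflect the design (FDA, 2023).

Bannick et al. (2025) carried out this program for augmented inverse propensity weighted (AIPW) estimators. They set two goals: *guaranteed efficiency gain* over the sample means, and a single inference procedure for all schemes. Their joint calibration meets both by regressing the response on the fitted values and the stratum indicators. Their focus on AIPW rests on the theorem of Tsiatis et al. (2008) that, under simple randomization, every regular asymptotically linear estimator has this form.

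This solution needs $Z$, which the analyst may not have. Site is a common stratification factor and is often removed from shared data. The strata used at randomization may also differ from those later recorded. In such cases the guarantees of Lin (2013) and Cohen and Fogarty (2024) no longer apply, and even the true regression $E(y_a\mid X)$ can be a harmful working model. Three questions arise. Can a gain still be guaranteed? What is the general form of an adjusted estimator? How precise can it be?

We show that the order of enrollment decides the first question. Without the order, no useful guarantee exists (Theorem 1). With it, one procedure gives a guaranteed gain and exact standard errors, and under stratified designs it reproduces the variance of joint calibration (Theorem 2 and Corollary 1). For the second question, the pattern of which patients share an arm turns out to be a legitimate baseline covariate, so AIPW in $X$ is not the general form under CAR (Theorem 3 and Example 1). For the third, we obtain a local asymptotic minimax bound and attain it without knowledge of the scheme (Theorem 4).

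The closest earlier result we know is that of Zhang (2026), who estimates the variance of the *unadjusted* estimator by moving blocks when covariates are unavailable. The variance estimators of Shao et al. (2010) and Zhao et al. (2024) use both $Z$ and the scheme. The optimal adjustments of Ye et al. (2023) and Cytrynbaum (2024), and the efficiency bounds of Armstrong (2022) and Rafi (2023), assume that $Z$ is observed. We borrow batch means and long-run control variates from Markov chain simulation (Flegal and Jones, 2010; Belomestny et al., 2020). Theorem 3 is in the tradition of Godambe and Joshi (1965), and our use of two conditional copies of a hidden chain follows filtering theory (van Handel, 2009).

## 2 Setup, Estimators, and Assumptions

Consider $k$ arms with known allocation proportions $\pi_a>0$. Patient $i$ has bounded potential responses $Y_i=(y_{1,i},\dots,y_{k,i})$, a covariate vector $X_i$, and a stratum $Z_i$ with finitely many levels, each of positive probability. These triples are independent and identically distributed. The target is $\theta=E(Y)$.

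The analyst observes the assignment $A_i$, the covariate $X_i$ and the response $y_i=y_{A_i,i}$, for $i=1,\dots,n$ in order of enrollment. The strata and the scheme are unknown.

**Assumption 1 (Treatment assignments).** The scheme has a state $S_i$ in a countable set, with $S_0=s_0$.

1. Given all patient data and all earlier assignments and states, the law of $(A_i,S_i)$ depends only on $(S_{i-1},Z_i)$.
2. $P(A_i=a\mid Z_1,\dots,Z_n)=\pi_a$.
3. The Markov chain $(S_i)$ is irreducible, and its return time to $s_0$ has a finite exponential moment.

A scheme is *strongly balanced* if the imbalances $\sum_{i\le n}\{I(A_i=a)-\pi_a\}I(Z_i=z)$ have second moments bounded in $n$.

When $k=2$ and $\pi_1=\pi_2$, write $\varepsilon_i=1$ for arm 2 and $\varepsilon_i=-1$ for arm 1. Let
$$\tau=\theta_2-\theta_1,\qquad \tau_i=y_{2,i}-y_{1,i},\qquad \bar y_i=(y_{1,i}+y_{2,i})/2,$$
and let $O_n=(\varepsilon_i,X_i)_{i\le n}$. Section 4 uses two further assumptions.

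**Assumption 2 (Label symmetry).** There are two equally allocated arms. The transition law is unchanged when $\varepsilon$ is replaced by $-\varepsilon$ and each state $s$ by $\bar s$, where $s\mapsto\bar s$ is an involution fixing $s_0$.

**Assumption 3 (Merging).** Run the scheme in equilibrium over all integer times. Two state sequences drawn independently from their conditional law given $(\varepsilon_i,X_i)_{i\in\mathbb Z}$ almost surely coincide at some time.

Some such condition is natural, because a hidden chain need not forget its initial state given the observations (Kaijser, 1975).

To describe two-arm minimization, let $\phi(z)$ list the indicators of the levels of each factor, and let $S_i=\sum_{j\le i}\varepsilon_j\phi(Z_j)$. The assignment giving the smaller weighted sum of squares of $S_i$ is chosen with probability $p\in(1/2,1)$, and ties are broken fairly. The weights are positive, and all combinations of levels occur. Taking $\phi(z)$ to be the vector of stratum indicators gives the stratified biased coin. We use that $\phi$ for permuted blocks as well.

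**Proposition 1 (Standard schemes).** Simple randomization and stratified permuted blocks satisfy Assumption 1, and with two equally allocated arms they satisfy Assumptions 2–3. The stratified biased coin and minimization satisfy Assumptions 1–2. They satisfy Assumption 3 if $X$ determines some factors, possibly none, and every combination of the others has positive probability given $X$. Stratified blocks and the stratified biased coin are strongly balanced.

Our estimator is built from *features*. A feature of order $m$ is a function $c_i$ of $(A_j,X_j)_{i-m<j\le i}$, bounded by one, of either of two kinds:

- **(F1)** $\{I(A_i=a)-\pi_a\}f(X_{i-m+1},\dots,X_i)$;
- **(F2)** under Assumption 2, any function that changes sign when all of its $\varepsilon_j$ do.

Both kinds have mean zero whatever the scheme. We set $c_i=0$ for $i<m$. Ordinary covariate adjustment uses (F1) with $m=1$.

Fix a finite or countable dictionary of features. Let $C_i$ hold the first $q$ of them, let $m$ be their largest order, and put $U_i=(I(A_i=a)y_i/\pi_a)_{a\le k}$. Divide the patients into $\lfloor n/b\rfloor$ consecutive batches of size $b$. Let $\hat\Sigma$ be $b$ times the sample covariance matrix of the batch averages of $(U_i,C_i)$. The *batch calibration* estimator is
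$$\hat\theta_{\rm BC}=\bar U-\hat\Gamma^T\bar C,\qquad \hat\Gamma=(\hat\Sigma_{CC}+\lambda I)^{-1}\hat\Sigma_{CU},$$
where bars denote averages over all patients. Its variance estimator $\hat V$ is $b$ times the sample covariance matrix of the batch averages of $U_i-\hat\Gamma^TC_i$. Throughout,
$$b\asymp n^{1/3},\qquad \lambda\to0,\qquad qm/\lambda=n^{o(1)},\tag{1}$$
and every feature in the dictionary is eventually used.

The idea is that a balancing scheme cancels stratum effects within each long batch. A regression on batch averages therefore removes the effect of $Z$ without observing it.

## 3 Asymptotic Results

### 3.1 The Enrollment Order Is Necessary

Let $\hat\tau_0$ be the difference in sample means. An estimator is *regular* if its limit law, centered at the true effect, is unchanged by $n^{-1/2}$ perturbations of the patient distribution.

**Theorem 1 (No guaranteed gain without the order).** Take two equally allocated arms and even $n$. Fix the laws of $(X,y_1)$ and $(X,y_2)$, with finitely many values and positive probability for every combination. Let $\hat\tau$ be invariant to permutations of the patient records.

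Suppose that under stratified permuted blocks of size two, for every law of $(Y,X,Z)$ with these marginals, $\hat\tau$ is regular and its limit law has second moment at most that of $\hat\tau_0$. Then under unstratified permuted blocks of size two,
$$\hat\tau=\hat\tau_0+o_p(n^{-1/2}).$$
Moreover, if $E(\bar y\mid X)$ is not constant, no permutation-invariant statistic consistently estimates the asymptotic variance of $\hat\tau_0$ under all these designs.

The conclusion holds however strongly $X$ predicts the response. The failure of linear calibration under CAR, noted by Bannick et al. (2025), therefore cannot be repaired by a better use of unordered records.

### 3.2 Guaranteed Efficiency Gain and Exact Inference

For a bounded function $f_i$ of finitely many consecutive patients, write $\sigma^2(f)=\lim n^{-1}\mathrm{Var}(\sum_{i\le n}f_i)$ for its long-run variance. Define the matrix $V$ by
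$$v^TVv=\inf_g\sigma^2(v^TU-g),\qquad v\in\mathbb R^k,\tag{2}$$
where $g$ ranges over finite linear combinations of the dictionary.

**Theorem 2 (Asymptotic normality of $\hat\theta_{\rm BC}$).** Under Assumption 1 and (1),
$$\sqrt n(\hat\theta_{\rm BC}-\theta)\xrightarrow{d}N(0,V),\qquad \hat V\xrightarrow{p}V.$$

No rank condition on the features is needed. This matters because the scheme may already balance some of them.

For comparison, the AIPW estimator with limiting working model $\mu=(\mu_1,\dots,\mu_k)$ has influence function
$$U_{i,a}-\theta_a-\{I(A_i=a)/\pi_a-1\}\{\mu_a(X_i)-E\mu_a(X)+\theta_a\}\tag{3}$$
(Bannick et al., 2025, Theorem 1). The sample means correspond to $\mu=0$. Joint calibration replaces $\mu_a$ by the linear projection of $y_a$ on $\mu(X)$ and the stratum indicators. Write $V_{\rm JC}(\mu)$ for its asymptotic covariance matrix.

**Corollary 1 (Joint calibration without the strata).** Let the dictionary contain $\{I(A_i=a)-\pi_a\}f(X_i)$ for all $a$ and all $f$ in a family that includes the constant. Let each $\mu_a$ be bounded and lie in the closed span of this family in $L_2$.

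1. Under every scheme satisfying Assumption 1, $V$ is no larger, in the positive semidefinite order, than the asymptotic covariance matrix of the sample means or of the AIPW estimator with limit $\mu$.
2. Under every strongly balanced scheme, $V\preceq V_{\rm JC}(\mu)$. Equality holds if there are no other features and the family has the same span as $1,\mu_1,\dots,\mu_k$.

With a family dense in $L_2$, a single estimator that never sees $Z$ is thus at least as efficient, under stratified designs, as joint calibration with any bounded working model in $X$.

## 4 The General Form of Adjustment and the Efficiency Bound

We now take two equally allocated arms. A *label-symmetric trial* is any joint law $Q$ of $(\varepsilon_i,X_i,Y_i)_{i\le n}$ that is invariant under $\varepsilon\mapsto-\varepsilon$. Patients may be dependent, and the design may use unobserved information. The target is $\tau(Q)=E_Q(n^{-1}\sum_i\tau_i)$.

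The unadjusted estimator $2n^{-1}\sum_i\varepsilon_iy_i$ is unbiased in every such trial. We ask which adjusted estimators share this property. Let $T_n=2\sum_{i\le n}\varepsilon_i\bar y_i$.

**Theorem 3 (General form).** A bounded estimator is unbiased in every label-symmetric trial if and only if it equals
$$\frac2n\sum_{i=1}^n\varepsilon_i\{y_i-h_i(O_n)\},\tag{4}$$
where each $h_i$ is bounded and unchanged when all assignments are reversed. In a given such trial the variance is minimized by $h_i=E(\bar y_i\mid O_n)$, and the minimum is
$$n^{-2}\Big\{\mathrm{Var}\Big(\sum_i\tau_i\Big)+E\,\mathrm{Var}(T_n\mid O_n)\Big\}.$$

Under simple randomization the best $h_i$ is $E(\bar y_i\mid X_i)$, and (4) is the usual AIPW estimator. Under CAR, the assignments and covariates of neighboring patients carry information about $Z_i$, and the best $h_i$ uses it.

The best $h_i$ depends on the unknown scheme and on the joint law with the unobserved strata. The next theorem shows that its variance is nevertheless attainable, and is a lower bound for all estimators, biased or not.

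Let $P$ denote the law of the actual trial. A *smooth path* is a family $Q_{n,t}$, $t\in\mathbb R$, of label-symmetric trials whose observed data are distributed as under $\Lambda_{n,t}\,dP$, where
$$\sup_nE\Lambda_{n,t}^2<\infty,\qquad \log\Lambda_{n,t}=t\Delta_n-t^2\mathcal I/2+o_p(1).$$
Here $\Delta_n\to N(0,\mathcal I)$, and $\Delta_n$ is asymptotically jointly normal with the normalized sums of $U_i$ and of the features.

The *complete dictionary* contains, for every $m$, each product of an odd number of $\varepsilon_{i-m+1},\dots,\varepsilon_i$ with the indicator of a rectangle with rational corners in $(X_{i-m+1},\dots,X_i)$.

**Theorem 4 (Efficiency bound with unobserved strata).** Under Assumptions 1–3, the limit
$$V^*=\mathrm{Var}(y_2-y_1)+\lim_{n\to\infty}n^{-1}E\,\mathrm{Var}(T_n\mid O_n)$$
exists, and the following hold.

1. With the complete dictionary, $\hat\tau_{\rm BC}=\hat\theta_{{\rm BC},2}-\hat\theta_{{\rm BC},1}$ satisfies
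$$\sqrt n\{\hat\tau_{\rm BC}-\tau(Q_{n,t})\}\xrightarrow{d}N(0,V^*)$$
under $P$ and along every smooth path. Its estimated variance converges to $V^*$.
2. For every $0<V'<V^*$ there is a smooth path such that, for every sequence of estimators $\hat\tau$ and every symmetric loss $\ell\ge0$ that is continuous and nondecreasing on $[0,\infty)$,
$$\sup_{B\subset\mathbb R\text{ finite}}\ \liminf_n\ \max_{t\in B}E_{Q_{n,t}}\,\ell\big[\sqrt n\{\hat\tau-\tau(Q_{n,t})\}\big]\ \ge\ E\,\ell\{N(0,V')\}.$$

When $Z$ is observed, the semiparametric bound is $V_Z=\mathrm{Var}(y_2-y_1)+4E\,\mathrm{Var}(\bar y\mid X,Z)$. The difference $V^*-V_Z$ is the price of losing the strata.

**Corollary 2 (When the strata are not needed).** Consider stratified permuted blocks, the stratified biased coin or minimization, with two equally allocated arms. Suppose $P(Z=z\mid X)>0$ for all $z$. Then $V^*\ge V_Z$, with equality if and only if
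$$E(\bar y\mid X,Z)=\mu(X)+\beta^T\phi(Z)$$
for some function $\mu$ and vector $\beta$.

In this additive case, batch calibration is efficient even among estimators that observe $Z$ and know the scheme. Otherwise there is a price, but it can be smaller than the price paid by AIPW.

**Example 1.** Use blocks of size two within two strata, with $P(Z=1)=\kappa$. Let $X$ be a fair sign independent of $Z$, and let $y_1=y_2=XI(Z=1)$. The best working model is $\kappa X$, and its AIPW variance is $4\kappa(1-\kappa)$.

Now add the feature $\varepsilon_iX_{i-1}$, which adjusts for the *previous* patient's covariate. Its long-run variance is 1. Given the strata, consecutive assignments are correlated only when they form a block, so $E(\varepsilon_i\varepsilon_{i+1}\mid Z_i=z)=-P(Z=z)/2$ in equilibrium. The long-run covariance of the feature with the AIPW influence function is therefore
$$2E[\varepsilon_i\varepsilon_{i+1}\{I(Z_i=1)-\kappa\}]=\kappa(1-\kappa)(1-2\kappa).$$
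Adding the feature lowers the variance by the square of this quantity. For $\kappa\ne1/2$, batch calibration beats every AIPW estimator in $X$.

## 5 Conclusion and Recommendation

When stratification variables are withheld, the enrollment order should be kept. It restores guaranteed efficiency gain and exact standard errors, and it often restores full efficiency. Without it, no analysis can promise the first two.

The results have limits. Batches must be long compared with the memory of the scheme, so joint calibration remains preferable when $Z$ is available, especially with many small strata. We have not studied finite-sample performance, and we expect a short dictionary to work best in practice. Urn designs, whose memory is long, do not satisfy Assumption 1. Finally, the lower bound in Theorem 4 concerns the label-symmetric model. When $V^*>V_Z$, an estimator that also relies on independence of patients, or on a known scheme, might do better.

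## Appendix A. Helper Results

### A.1 Equilibrium and long-run variances

Let $P^*$ be the two-sided stationary law of the records $(S_{i-1},S_i,A_i,Y_i,X_i,Z_i)$. Then $P$ is $P^*$ conditioned on the positive-probability event $S_0=s_0$. Moment bounds and convergence in probability therefore pass from $P^*$ to $P$.

Let $d$ be the period of the chain, and call the cyclic class of $S_0$ the *phase*. By Assumption 1(3), the $d$-step chain is geometrically ergodic on each class (Meyn and Tweedie, 2009, Chapter 15). Records are independent given the states, so given the phase they are geometrically mixing (Bradley, 2005). Davydov's inequality then gives, for some $\rho<1$ and variables $F,G$ based on records $h$ positions apart,
$$|\mathrm{Cov}(F,G\mid\text{phase})|\le C\rho^h\|F\|_4\|G\|_4.\tag{5}$$

A *local function of order $m$* is a bounded function of $m$ consecutive records. It is *centered* if it has mean zero given the phase. Features and $U_i-\theta$ are centered, because they have mean zero under $P$, and shifts of $P$ converge to $P^*$ given the phase. For centered $f,g$, put $\sigma(f,g)=\sum_hE^*(f_0g_h)$ and $\sigma^2(f)=\sigma(f,f)$.

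**Lemma A.1.** Let $f,g$ be centered, of order at most $m$, and bounded by one. Let $F,G$ be their sums over the same $N$ consecutive positions. Under $P^*$, given the phase:

- (a) $|E(FG)-N\sigma(f,g)|\le Cm^2$;
- (b) $EF^4\le Cm^2N^2$;
- (c) $N^{-1/2}F\xrightarrow{d}N(0,\sigma^2(f))$, and this also holds under $P$.

In addition, $\sigma^2(f)\le C_m\|f\|_4^2$.

*Proof.* By (5), $|E(f_ig_j)|\le C\rho^{(|i-j|-m)_+}$. The sum over all $j$ is $O(m)$, has period $d$ in $i$, and averages to $\sigma(f,g)$. Truncating to the interval costs $O(m^2)$, which proves (a).

For bounded centered variables with mixing coefficients $\alpha_h$,
$$EF^4\le C\Big\{N^2\Big(\sum_h\alpha_h\Big)^2+N\sum_h(h+1)^2\alpha_h\Big\}$$
(Rio, 2017, Chapter 2). This gives (b) when $N\ge m$, and (b) is trivial otherwise.

Part (c) is the central limit theorem for bounded functions of a geometrically ergodic chain, valid from any initial state (Meyn and Tweedie, 2009, Chapter 17), applied to groups of $d$ records. The last claim follows from (5). ∎

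By (b) and (c), $\sigma^2(f)$ is also the long-run variance under $P$.

### A.2 Proof of Proposition 1

Simple randomization has a single state. For permuted blocks, the state lists the assignments used in each current block. This chain is finite and irreducible, and the imbalances are bounded.

With two arms, $L$ strata and block size $2w$, a run of $2wL$ consecutive assignments to arm 2 has positive probability. It forces every stratum to end with exactly $w$ such assignments in a new block. The run thus determines the state, which gives Assumption 3.

For the biased coin and minimization, use the weighted inner product. From state $s$,
$$E(|S_1|^2-|s|^2)=-2(2p-1)E|\langle s,\phi(Z)\rangle|+O(1)\le-c|s|+O(1),$$
because $s$ lies in the span of the $\phi(z)$. So $|S_i|$ has bounded increments and negative drift outside a finite set. Every step can be reversed, so the chain is irreducible. The return time therefore has an exponential moment (Hajek, 1982); see Hu and Zhang (2020) for related drift arguments. It follows that $S_i$ has bounded second moments. Assumption 2 holds with $\bar s=-s$, and it implies Assumption 1(2).

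It remains to check Assumption 3. Let $O=(\varepsilon_i,X_i)_{i\in\mathbb Z}$, and let $S,S'$ be the two copies. Group together coordinates of $\phi$ that can be exchanged by altering only the factors not determined by $X$.

The increments of each group total of $S$ are determined by $O$. Hence each group total of $S'_t-S_t$ is constant in $t$. It is zero, since both copies have time average $E^*S_0=0$. So $S'_0-S_0$ is a finite sum of differences $e_u-e_v$ of unit vectors from a common group.

Each such difference can be cancelled by changing the unobserved stratum of one later patient who has $\varepsilon=1$ and coordinate $u$. Such patients occur infinitely often. This gives a path from $S'_0$ that joins $S$ at some time $r$, and all its steps have positive likelihood.

The conditional probability of this path given $O$ is
$$P^*(S_r=s_r\mid O)\;P^*(\text{path}\mid S_r=s_r,\ O_{\le r}).$$
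The first factor is positive almost surely, because $s_r$ is the state of the first copy. The second is proportional to $P^*(S_0=s'_0\mid O_{\le0})$ times the likelihoods of the steps, so it is positive too.

Let $\eta_t$ be the probability that the copies meet at or after time $t$, given $O$, the whole first copy and $S'_{\le t}$. We have shown that $\eta_0>0$ almost surely. The sequence $\eta_t$ is stationary. By Lévy's zero–one law it converges to the indicator that the copies meet infinitely often. That indicator has the law of $\eta_0$, so it equals one. ∎

## Appendix B. Proof of Theorem 1

Let $p_a(x,y)$ be the given laws, and let $\mathcal X$ be the range of $X$. On $\mathcal X$ define
$$K(x\mid z)=(1-\eta)I(x=z)+\eta/|\mathcal X|.$$
For small $\eta>0$, the equations $p_a(x,y)=\sum_zK(x\mid z)G_a(z,y)$ have positive solutions $G_a$ with a common $z$-marginal. Let $(Z,y_a)$ have law $G_a$, let $X$ given $Z$ have law $K$, and let $X,y_1,y_2$ be independent given $Z$.

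Write $P_2$ for the trial stratified on this $Z$, and $P_1$ for the unstratified trial.

*The difference in means is efficient under $P_2$.* Put $m_a(z)=E(y_a\mid Z=z)$ and $\tau(z)=m_2(z)-m_1(z)$. Since stratum imbalances are bounded, $\sqrt n(\hat\tau_0-\tau)=\Delta_n+o_p(1)$, where
$$\Delta_n=n^{-1/2}\sum_i[2\varepsilon_i\{y_i-m_{A_i}(Z_i)\}+\tau(Z_i)-\tau]\xrightarrow{d}N(0,V_0).$$
Multiply the law of $Z$ by $1+t\{\tau(Z)-\tau\}/\sqrt n$. Multiply the conditional law of $y_a$ by $1+2t(-1)^a\{y_a-m_a(Z)\}/\sqrt n$. The log likelihood ratio is then $t\Delta_n-t^2V_0/2+o_p(1)$, and $\tau$ moves by $tV_0/\sqrt n+O(1/n)$.

By the convolution theorem (Bickel et al., 1993, Section 2.3), the difference $\sqrt n(\hat\tau-\tau)-\Delta_n$ has a limit independent of that of $\Delta_n$. The bound on the second moment forces this limit to be zero. Hence $\hat\tau=\hat\tau_0+o_p(n^{-1/2})$ under $P_2$.

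*Contiguity.* The unordered data are two tables of counts, each with $D$ free cells. Under $P_1$ they are independent multinomials, so each pair of tables has probability at most $Cn^{-D}$.

Under $P_2$, with probability bounded away from zero, all $L$ stratum sizes are even and within $\sqrt n$ of their means. Each table is then a sum of $L$ independent multinomials with positive cell probabilities. A table within $R\sqrt n$ of its mean has at least $cn^{(L-1)D/2}$ decompositions into parts within $O(\sqrt n)$ of their means. By Stirling's formula, each decomposition has probability at least $c_Rn^{-LD/2}$. So every such pair of tables has $P_2$-probability at least $c'_Rn^{-D}$.

The unordered data under $P_1$ are therefore contiguous to those under $P_2$, which proves the first claim.

Under $P_1$, the asymptotic variance of $\hat\tau_0$ is $V_0+4\mathrm{Var}\{E(\bar y\mid Z)\}$. This exceeds $V_0$ when $E(\bar y\mid X)$ is not constant. By contiguity, a statistic converging to $V_0$ under $P_2$ also does so under $P_1$, which proves the second claim. ∎

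## Appendix C. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Fix $v$, and put $u_i=v^T(U_i-\theta)$ and $V_v=v^TVv$. Let $\Sigma$ be the long-run covariance matrix of $(u,C)$. Setting the first $m$ feature values to zero has a negligible effect on the bounds below.

*Step 1: the coefficients.* Consider an entry of $\hat\Sigma$ before centering by sample means, with $u$ in place of $U$. By Lemma A.1(a) its bias is $O(m^2/b)$. By Lemma A.1(b) and (5), its variance is $O(m^2b/n)$, since nonadjacent batches have exponentially small covariance. Centering changes it by $O_p(mb/n)$. By (1),
$$\|\hat\Sigma-\Sigma\|=O_p(n^{-1/3+o(1)}).$$

Let $\gamma_n=(\Sigma_{CC}+\lambda I)^{-1}\Sigma_{Cu}$. It minimizes $\sigma^2(u-\gamma^TC)+\lambda|\gamma|^2$, so $|\gamma_n|^2\le\sigma^2(u)/\lambda$. From
$$\hat\Gamma v-\gamma_n=(\hat\Sigma_{CC}+\lambda I)^{-1}\{\hat\Sigma_{Cu}-\Sigma_{Cu}-(\hat\Sigma_{CC}-\Sigma_{CC})\gamma_n\}$$
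we get $|\hat\Gamma v-\gamma_n|=O_p(n^{-1/3+o(1)})$. Also $|\sqrt n\,\bar C|=O_p(n^{o(1)})$. Hence
$$\sqrt n\,v^T(\hat\theta_{\rm BC}-\theta)=n^{-1/2}\sum_i(u_i-\gamma_n^TC_i)+o_p(1),\qquad v^T\hat Vv=\sigma^2(u-\gamma_n^TC)+o_p(1).$$

*Step 2: the limit.* For a fixed combination $g=\gamma^TC$ and all large $n$,
$$V_v\le\sigma^2(u-\gamma_n^TC)\le\sigma^2(u-g)+\lambda|\gamma|^2.$$
Thus $\sigma^2(u-\gamma_n^TC)\to V_v$. The parallelogram law gives
$$\sigma^2(\gamma_n^TC-g)\le2\{\sigma^2(u-\gamma_n^TC)-V_v\}+2\{\sigma^2(u-g)-V_v\}.$$
Together with Lemma A.1(a), this yields
$$\sqrt n\,v^T(\hat\theta_{\rm BC}-\theta)=n^{-1/2}\sum_i(u_i-g_i)+\zeta_n+o_p(1),\qquad\limsup_nE\zeta_n^2\le C\{\sigma^2(u-g)-V_v\}.\tag{6}$$
Apply Lemma A.1(c) to $u-g$, and then let $g$ approach the infimum in (2). The Cramér–Wold device and polarization finish the proof. ∎

*Proof of Corollary 1.* Split $f(X)$ into $f(X)-E(f\mid Z)$ and $E(f\mid Z)$. Terms of the first kind are independent and centered given the strata and assignments. Those of the second kind lie in a fixed finite-dimensional space. Hence
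$$\sigma^2[\{I(A=a)-\pi_a\}f(X)]\le C\|f\|_2^2.$$
Every linear combination of the influence functions (3) is therefore a limit of competitors in (2), which proves part 1.

Under strong balance, $\{I(A=a)-\pi_a\}I(Z=z)$ has long-run variance zero. The stratum terms in joint calibration can thus be dropped, so $V\preceq V_{\rm JC}(\mu)$.

For equality, write the joint calibration influence function as
$$\{I(A_i=a)/\pi_a-1\}e_{a,i}+y_{a,i}-\theta_a,$$
where the residual $e_a$ satisfies $E(e_a\mid Z)=0$ and $E\{e_af(X)\}=0$ for every $f$ in the family. The first term is uncorrelated with every feature at every lag, by these two properties. So is the second, by Assumption 1(2). Hence this influence function attains (2). ∎

## Appendix D. Proof of Theorem 3

Call a variable *even* or *odd* according to its behavior when all assignments are reversed and the potential responses are held fixed. In a label-symmetric trial, odd variables have mean zero and are uncorrelated with even ones.

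Since $2\varepsilon_iy_i=\tau_i+2\varepsilon_i\bar y_i$, the estimator (4) equals
$$n^{-1}\sum_i\tau_i+n^{-1}(T_n-H),\qquad H=2\sum_i\varepsilon_ih_i.$$
The first term is even and the second is odd, so (4) is unbiased. Its variance is minimized by $H=E(T_n\mid O_n)$, which is odd and corresponds to the stated $h_i$.

Conversely, let $D(\varepsilon,x,y)$ be the difference between an unbiased estimator and $2n^{-1}\sum_i\varepsilon_iy_i$. Fix all patient data, and choose between one assignment vector $\varepsilon$ and its reverse by a fair coin. These two vectors reveal disjoint sets of potential responses, so
$$D(\varepsilon,x,y)+D(-\varepsilon,x,y')=0\quad\text{for all }y,y'.$$
Thus $D$ is odd and does not depend on $y$. Take $h_i=-\varepsilon_iD/2$. ∎

## Appendix E. Proofs of Theorem 4 and Corollary 2

### E.1 The limit $V^*$

Reversal now also replaces $S$ by $\bar S$. It preserves the phase, so odd local functions are centered. Define
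$$W=\inf_g\sigma^2(2\varepsilon\bar y-g),\qquad v_N=E^*\mathrm{Var}(T_N\mid O_N),\qquad u_N=E^*\mathrm{Var}(T_N\mid O_N,S_0,S_N).$$
Here $g$ ranges over odd local functions of the assignments and covariates. By the last claim of Lemma A.1 and density in $L_4$, the span of the complete dictionary gives the same infimum.

**Lemma E.1.** $W\le\liminf_N v_N/N$.

*Proof.* Let $H=E^*(T_N\mid O_N)$ and $R=T_N-H$. Write $H_i,R_i$ for their translates ending at position $i$. Then $R$ is odd, $E^*R^2=v_N$, and $\|R\|_4\le C\sqrt N$.

Put $K=N+\lceil\sqrt N\rceil$. By (5),
$$\sum_{j\ne0}|E^*(R_0R_{jK})|\le CN\rho^{\sqrt N}=o(1).$$
Split $\sum_{i\le JK}R_i$ into its $K$ residue classes. Each class has variance at most $J\{v_N+o(1)\}$, so Minkowski's inequality gives $\sigma^2(R)\le K\{v_N+o(1)\}$.

For fixed $N$, the partial sums of $R_i/N$ and of $2\varepsilon_i\bar y_i-H_i/N$ differ by a bounded amount. Hence $W\le K\{v_N+o(1)\}/N^2$. ∎

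**Lemma E.2.** $v_N-u_N=o(N)$.

*Proof.* Draw two copies of records $1,\dots,N$ independently given $O_N$, and mark the second with a prime. Fix $\delta\in(0,1/2)$. Let $\mathcal E$ be the event that their states meet both in $[0,\delta N]$ and in $[(1-\delta)N,N]$.

Consider a window of fixed length far from both ends. By martingale convergence, the law of the states in the window given $O_N$ approaches, in expected total variation, their law given the two-sided data. By Assumption 3, copies drawn from the latter law meet in a long enough window with probability near one. Hence $P^*(\mathcal E)\to1$.

On $\mathcal E$, exchange the records of the two copies between their first and last meeting times. Given $O_N$, the joint density is a product of one-step factors. The exchange therefore preserves it, as well as $\mathcal E$, both meeting times and the four end states. It changes the sign of the middle part of $T_N-T'_N$.

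Let $\xi$ equal $T_N-T'_N$ with the middle part removed on $\mathcal E$, and unchanged off $\mathcal E$. Then
$$E^*(T_N\mid O_N,S_0,S_N)-E^*(T'_N\mid O_N,S'_0,S'_N)=E^*(\xi\mid O_N,S_0,S_N,S'_0,S'_N).$$
The left side has second moment $2(v_N-u_N)$.

Lemma A.1(b) and the maximal inequality of Móricz (1976) give $E^*\max_{t\le r}T_t^4\le Cr^2$. The same holds for sums taken backward from $N$. Therefore
$$2(v_N-u_N)\le E^*\xi^2\le CN\{\delta+P^*(\mathcal E^c)^{1/2}\}.$$
Let $N\to\infty$ and then $\delta\to0$. ∎

Return to $P$. Fix $N$ coprime to $d$, cut the trial into segments of length $N$, and let
$$\mathcal G=\sigma(O_n,S_0,S_N,S_{2N},\dots).$$
The segments are independent given $\mathcal G$, and the laws of their initial states average to the stationary law. Conditioning on $\mathcal G$ gives the first inequality below, and comparison with a fixed $g$ gives the last:
$$u_N/N\le\liminf_nn^{-1}E\,\mathrm{Var}(T_n\mid O_n)\le\limsup_nn^{-1}E\,\mathrm{Var}(T_n\mid O_n)\le W.$$
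By Lemmas E.1 and E.2, $u_N/N\to W$ along such $N$. So the limit in Theorem 4 exists, and $V^*=\mathrm{Var}(\tau_1)+W$.

### E.2 Proof of Theorem 4(1)

Even and odd terms are uncorrelated, so
$$\inf_g\sigma^2(2\varepsilon y-g)=\mathrm{Var}(\tau_1)+W=V^*.$$
Theorem 2 gives the claims under $P$.

Along a smooth path, fix $g$ in the span of the dictionary and put $\Xi_n=n^{-1/2}\sum_i(2\varepsilon_iy_i-\tau-g_i)$. Label symmetry gives
$$E_{Q_{n,t}}\Xi_n=\sqrt n\{\tau(Q_{n,t})-\tau\}.$$
By Le Cam's third lemma, $\Xi_n$ is asymptotically normal under $Q_{n,t}$, with variance $\sigma^2(2\varepsilon y-g)$. Its mean converges to the mean of this limit, because $\Lambda_{n,t}$ is bounded in $L_2$ and $\Xi_n$ in $L_4$.

By the Cauchy–Schwarz inequality, the remainder $\zeta_n$ in (6) satisfies $E_{Q_{n,t}}|\zeta_n|\le C(E\zeta_n^2)^{1/2}$. Terms that are $o_p(1)$ remain so by contiguity. Letting $g$ approach the infimum proves the claim. ∎

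### E.3 Proof of Theorem 4(2)

Choose $N$ coprime to $d$ with $V_N=\mathrm{Var}(\tau_1)+u_N/N\ge V'$. For complete segment $j$, let $D_j$ and $T^{(j)}$ be the sums of $\tau_i-\tau$ and of $2\varepsilon_i\bar y_i$. Define
$$e_j=E(D_j\mid\mathcal G),\qquad o_j=E(T^{(j)}\mid\mathcal G),\qquad r_j=D_j+T^{(j)}-e_j-o_j.$$
These are bounded functions of segment $j$. The variable $e_j$ is even and $o_j$ is odd. The variable $r_j$ depends only on $\mathcal G$ and the observed responses. Given $\mathcal G$, the $r_j$ are independent with mean zero.

*The path.* For large $n$, set
$$\Lambda_{n,t}=\prod_j\Big(1+\frac{tr_j}{\sqrt n}\Big)\cdot\frac{\exp(t\sum_je_j/\sqrt n)}{E\exp(t\sum_je_j/\sqrt n)}.$$
Its conditional mean given $\mathcal G$ is even, so the law of $O_n$ under $\Lambda_{n,t}\,dP$ is symmetric.

Any observed-data law with this property comes from a label-symmetric trial. To see this, draw the covariates and the unordered pair $\{\varepsilon,-\varepsilon\}$. Draw one response vector from the conditional law given $\varepsilon$, and another from the conditional law given $-\varepsilon$. Together these specify both potential responses of every patient. Then select $\varepsilon$ or $-\varepsilon$ by a fair coin. Call the resulting trial $Q_{n,t}$.

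*Smoothness.* By Jensen's and Hoeffding's inequalities, each exponential moment of $n^{-1/2}\sum_je_j$ is bounded in $n$. Also, the squared product in $\Lambda_{n,t}$ has conditional mean at most $(1+Ct^2/n)^n$. Hence $\sup_nE\Lambda_{n,t}^2<\infty$.

Apply the law of large numbers and the central limit theorem to the chain of segments. Since $\sum_jr_j$ is uncorrelated with $\sum_je_j$,
$$\log\Lambda_{n,t}=t\Delta_n-t^2\mathcal I/2+o_p(1),\qquad \Delta_n=n^{-1/2}\sum_j(r_j+e_j),\qquad \mathcal I=\lim_n\mathrm{Var}(\Delta_n).$$
The same central limit theorem gives the required joint normality. Now $r_j+e_j=D_j+(T^{(j)}-o_j)$ is the sum of an even and an odd term, so $\mathcal I=V_N$.

*The target.* Up to a negligible final segment,
$$n^{-1/2}\sum_i(2\varepsilon_iy_i-\tau)=\Delta_n+n^{-1/2}\sum_jo_j.$$
The last sum is odd and $\mathcal G$-measurable, so it is uncorrelated with $\Delta_n$. Le Cam's third lemma and uniform integrability give
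$$\sqrt n\{\tau(Q_{n,t})-\tau\}\to tV_N.$$

The experiment that reveals $\mathcal G$ and the responses is therefore locally asymptotically normal, with information $V_N$ and parameter derivative $V_N$. The local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) bounds the risk of every estimator below by $E\,\ell\{N(0,V_N)\}$. This is at least $E\,\ell\{N(0,V')\}$. The analyst observes less than this experiment reveals, so the bound applies. ∎

### E.4 Proof of Corollary 2

Let $M(x,z)=E(\bar y\mid X=x,Z=z)$. Conditioning further on the strata gives
$$V^*-V_Z=\lim_n\frac4nE\,\mathrm{Var}\Big\{\sum_i\varepsilon_iM(X_i,Z_i)\,\Big|\,O_n\Big\}\ge0.$$
If $M(x,z)=\mu(x)+\beta^T\phi(z)$, the expected conditional variance is at most $E\{\beta^T\sum_i\varepsilon_i\phi(Z_i)\}^2=O(1)$. Hence $V^*=V_Z$.

Conversely, suppose $V^*=V_Z$, and condition also on the states at even times. Consecutive pairs of patients are then independent, and a positive fraction of them start from $s_0$. So $M(X_1,Z_1)+M(X_2,Z_2)$ must have variance zero given $X_1$, $X_2$, $S_2$ and $\varepsilon_1=\varepsilon_2=1$.

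On this event, $S_2$ depends only on $\phi(Z_1)+\phi(Z_2)$. Exchanging two different strata between the patients leaves $S_2$ unchanged and has positive conditional probability. It follows that $M(x,z)=\mu(x)+g(z)$ almost surely, for some $\mu$ and $g$. This proves the claim for the stratified schemes.

Under minimization, a single factor can also be exchanged between the two patients. This makes $g$ additive in the factors, so $g(z)=\beta^T\phi(z)$. ∎
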